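# The Probability Flow ODE Stops by Itself: Exact Output Law and Sharp Rates for Thresholded Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel score estimators for diffusion models are switched off where the estimated density is small, and their sampling guarantees typically assume that the sampler halts at a positive noise level. We determine what the probability flow ODE generates when it is run to zero noise. The usual threshold is a lower bound $k$ on a local count of training points, and it stops each trajectory at its own time.

For a hard threshold we find the output law in closed form, for every dataset and dimension. Its density is a nearest-neighbor estimator times an explicit correction. A training point is reproduced with positive probability exactly when it occurs more than $k$ times.

For hard and soft thresholds we prove a two-sided finite-sample bound on the total variation error. It holds for every target density, and its leading term $c/\sqrt k$ does not depend on the target. With a suitable $k$, the sampler is minimax optimal, without logarithmic factors, over a smoothness class containing heavy-tailed and multiscale densities. On that class, stopping the empirical flow at a common time fails even if an oracle chooses the time. On the classical Hölder class we identify a slower exponent, $\beta/(3\beta+d)$.

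## 1 Introduction

The probability flow ODE (Song et al., 2021) turns a Gaussian seed into a sample by following the score of the noised data distribution. If it follows the score of the noised empirical distribution down to zero noise, it returns a training point (see Baptista et al., 2025). Statistical guarantees therefore require regularization.

**Two regularizers.** Let $\hat p_t$ be the empirical distribution of $n$ points in $\mathbb R^d$ convolved with $\mathcal N(0,tI)$. Cai and Li (2025) use the score $\nabla\log\hat p_t$ with two modifications. They switch it off smoothly where $\hat p_t$ falls below $\log n/(n(2\pi t)^{d/2})$. They also evaluate it only at noise levels $t\ge\tau=n^{-2/(2\beta+d)}$, which amounts to stopping the flow at time $\tau$.

For subgaussian $\beta$-Hölder densities with $\beta\le2$, their sampler attains the minimax total variation (TV) rate $n^{-\beta/(2\beta+d)}$ up to logarithms. Zhang et al. (2024) and Yu and Yu (2026) combine a hard threshold with early stopping for stochastic samplers. In all three works, $\tau$ sets the amount of smoothing and the threshold guards against small denominators.

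### 1.1 Sampling down to zero noise

With $\tau=0$ the threshold is the only regularizer left. Existing arguments do not cover this case, for two reasons.

- *The score bounds diverge.* The available bound on the squared score error grows like $n^{-1}t^{-d/2-1}$, and the resulting sampling bound is vacuous once $t$ is below $n^{-2/d}$.
- *Every sample meets the threshold.* For a target with a density, the estimated score vanishes identically at small $t$. The thresholded region can no longer be discarded as a rare event.

We therefore ask:

> *What distribution does the thresholded probability flow ODE generate when it is not stopped early?*

### 1.2 This paper

The threshold is a condition on the count $N_t(x)=\sum_i e^{-|x-X_i|^2/2t}$, and this count is monotone along the flow. For a hard threshold at level $k$, we deduce that the output density is
$$q(x)=\frac{k}{n(2\pi t(x))^{d/2}}\left(1-\frac{|\sum_i\pi_i(X_i-x)|^2}{\sum_i\pi_i|X_i-x|^2}\right),$$
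where $t(x)$ solves $N_t(x)=k$ and $\pi_i=e^{-|x-X_i|^2/2t(x)}/k$ (Theorem 1).

We then find the leading TV error for every target density (Theorem 2). In particular, the algorithm of Cai and Li with $\tau=0$ remains consistent, with error asymptotic to $c/\sqrt{\log n}$ whatever the smoothness. Finally, we show that neither regularizer can replace the other (Theorems 3 and 4).

### 1.3 Other related work

**Sampling guarantees.** Oko et al. (2023) and Dou et al. (2024) obtain near-minimax and minimax rates for compactly supported densities bounded from below. The latter avoid early stopping by building the smoothing into the score estimator. Yu and Yu (2026) allow polynomial tails, at a rate that deteriorates as the tail gets heavier. Our Theorem 2 needs no tail, boundedness or smoothness condition.

**Memorization.** Scarvelis et al. (2023) and Chen (2025) study how smoothing the empirical score changes the generated samples. Merger and Goldt (2026) relate memorization to local data coverage, and Carlini et al. (2023) observe that duplicated examples are reproduced more often. We know of no earlier formula for the output law of a thresholded flow.

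**Variable bandwidths.** The first factor of $q$ is a nearest-neighbor estimator of the type introduced by Loftsgaarden and Quesenberry (1965) and studied by Mack and Rosenblatt (1979). Such estimators have relative fluctuations of order $k^{-1/2}$, but infinite integral. Attaching bandwidths to data points gives a different, integrable estimator (Breiman et al., 1977), whose universal $L^1$ consistency is treated by Devroye (1985). Local bandwidths are thus classical. Our contribution is to show that the diffusion sampler produces them, and to compute the resulting law and error.

### 1.4 Notation and organization

We write $\varphi_t$ for the density of $\mathcal N(0,tI)$, $Z$ for a standard Gaussian vector, and $X$ for a fresh draw from the target. Unless stated otherwise, constants in $O(\cdot)$ and $\lesssim$ depend only on $d$ and the threshold profile $\psi$. In statements about a class of densities they may also depend on its parameters.

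Section 2 sets up the problem, Section 3 states the results, and Section 4 proves Theorems 1 and 2. Section 5 discusses limitations. The remaining proofs are in the appendices.

## 2 Problem formulation

### 2.1 Preliminaries

The training points $X_1,\dots,X_n$ are i.i.d. from a probability measure $\mu$ on $\mathbb R^d$. We denote by $p$ the density of the absolutely continuous part of $\mu$.

**Local statistics.** For $t>0$ and $x\in\mathbb R^d$, set
$$N_t(x)=\sum_{i=1}^n e^{-|x-X_i|^2/2t}=n(2\pi t)^{d/2}\hat p_t(x),\qquad \pi_i=\frac{e^{-|x-X_i|^2/2t}}{N_t(x)},$$
$$m_t(x)=\sum_i\pi_iX_i,\qquad a_t(x)=\frac1t\sum_i\pi_i|X_i-m_t(x)|^2,\qquad b_t(x)=\frac1t|m_t(x)-x|^2 .$$

**Thresholded score.** For a real number $k\in(0,n)$, define
$$\hat s_t(x)=\psi\big(N_t(x)/k\big)\,\nabla\log N_t(x).$$
The profile $\psi$ is *hard* if $\psi=\mathbf 1_{(1,\infty)}$. It is *soft* if it is $C^\infty$, nondecreasing, zero on $[0,1/2]$ and one on $[1,\infty)$. The estimator of Cai and Li is soft with $k=\log n$. That of Yu and Yu is hard with $k=\log n$, up to the convention at $N_t=k$.

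### 2.2 Assumptions

Theorems 1 and 2 impose no regularity. The error bound uses a modulus that compares $\mu$ with an affine density on the scale carrying mass $\varepsilon$.

**Definition 1.** For $\varepsilon\in(0,1)$ and $p(x)>0$, define $h=h_\varepsilon(x)$ by $p(x)(2\pi h^2)^{d/2}=\varepsilon$. Let $\mu_{x,\varepsilon}(A)=\mu(x+hA)/(p(x)h^d)$, and put
$$D_\varepsilon(x)=\min_{v\in\mathbb R^d}\Big\{|v|^2+\int e^{-|z|^2/10}\,\big|\mu_{x,\varepsilon}(dz)-(1+v\cdot z)\,dz\big|\Big\},\qquad \omega(\varepsilon)=\int p\,(1\wedge D_\varepsilon).$$

For rates we use two classes, both with $0<\beta\le2$. The first is that of Cai and Li.

**Assumption 1 (Hölder class $\mathcal H$).** Let $r$ be the largest integer strictly below $\beta$. The target has a density whose partial derivatives of order at most $r$ are $(\beta-r)$-Hölder with constant $L$. Moreover, $\mathbb E\exp((e\cdot X/\sigma)^2)\le2$ for every unit vector $e$.

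The second lets the length scale of the density vary with location.

**Assumption 2 (scale-free class $\mathcal S$).** Let $\beta/d<\theta<1$. The target has a density $p$. For each $x$ with $p(x)>0$ there are a radius $\ell(x)>0$, measurable in $x$, and a vector $v_x$ with $|v_x|\le1/\ell(x)$, such that
$$\Big|\frac{p(y)}{p(x)}-1-v_x\cdot(y-x)\Big|\le\Big(\frac{|y-x|}{\ell(x)}\Big)^\beta\quad\text{for }|y-x|\le\ell(x),$$
and $\mathbb E\big[(p(X)\ell(X)^d)^{-\theta}\big]\le M$.

Up to constants, $p\ell^d$ is the mass of a ball on which $p$ is regular. The assumption says that this mass is rarely small. It is invariant under translations and dilations, and it allows every $\beta\le2$ when $d\ge3$.

**Lemma 1.** For $M$ large enough, $\mathcal S$ contains all spherical Gaussians. For $M\ge C(d,\theta,\kappa)J^2$, it contains all mixtures of $J$ spherical Student densities with $\kappa>0$ degrees of freedom, with arbitrary weights, centers and scales.

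**Lemma 2.**

(a) For every $\mu$, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

(b) On $\mathcal S$, $\omega(\varepsilon)\lesssim\varepsilon^{\beta/d}$.

(c) On $\mathcal H$, $\omega(\varepsilon)\lesssim\varepsilon^{\beta/(\beta+d)}\log^{d/2}(e/\varepsilon)$. The logarithm can be omitted for densities supported in a fixed ball.

Both lemmas are proved in Appendix B.

## 3 Results

### 3.1 Algorithm

**Continuous-time sampler.** Draw a seed $Z$ and solve
$$\dot Y_t=-\tfrac12\hat s_t(Y_t),\qquad \lim_{t\to\infty}Y_t/\sqrt t=Z, \tag{1}$$
from $t=\infty$ down to $t=0$. The initial count is $ne^{-|Z|^2/2}$, and we call the seed *admissible* if this exceeds $k$. An admissible seed returns $Y_0$. Any other seed returns a failure symbol $\dagger$, which counts as an error in TV.

We write $Q$ for the output law given the data, and $q$ for the density of its absolutely continuous part. With a soft profile we always assume that $k>2$ and that $\mu$ has a density. Section 4.1 shows that the sampler is well defined.

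**Discrete-time sampler.** Given $0<t_1<\dots<t_K$, draw $\bar Y_K\sim\mathcal N(0,(1+t_K)I)$ and iterate
$$\bar Y_{j-1}=\bar Y_j+\tfrac12(t_j-t_{j-1})\,\hat s_{t_j}(\bar Y_j). \tag{2}$$
Let $\bar Q$ be the law of $\bar Y_1$. No seed is discarded here.

Algorithm 1 of Cai and Li with $\tau=0$ is exactly (2). To see this, divide their $j$-th iterate by $\sqrt{\bar\alpha_j}$ and take $t_j=(1-\bar\alpha_j)/\bar\alpha_j$, so that $t_j-t_{j-1}=(1-\alpha_j)/\bar\alpha_j$.

### 3.2 Theoretical guarantees

Let $n_y$ be the number of training points equal to $y$, and let $F(u)=\mathbb P(|Z|^2<2\log u)$. If $n_x<k$, then $N_t(x)$ increases strictly from $n_x$ to $n$ as $t$ increases. The equation $N_t(x)=k$ then has a unique solution $t(x)$.

**Theorem 1 (exact law).** Let $\psi$ be hard. For every dataset and every $k\in(0,n)$,
$$Q=q(x)\,dx+\sum_{y:\,n_y>0}\frac{n_y}{n}F\Big(\frac{n_y}{k}\Big)\delta_y+\Big(1-F\Big(\frac nk\Big)\Big)\delta_\dagger,$$
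where
$$q(x)=\frac{k}{n(2\pi t(x))^{d/2}}\cdot\frac{a_{t(x)}(x)}{a_{t(x)}(x)+b_{t(x)}(x)}. \tag{3}$$
We set $q(x)=0$ at the finitely many points with $n_x\ge k$.

- *Explicit likelihood.* Evaluating $q(x)$ requires solving one monotone scalar equation. No ODE has to be integrated.
- *A normalization identity.* The first factor in (3) decays like $|x|^{-d}$ and is not integrable. For distinct data and $k\ge1$, the second factor makes the integral exactly $F(n/k)$, wherever the data lie. In the plane this is $1-k/n$.
- *Exact memorization probabilities.* The chance of reproducing a training point does not depend on the positions of the data. It is positive if and only if the point occurs more than $k$ times.

Let $\nu$ be the probability measure on $(0,\infty)$ with $\nu((0,s))=\psi(s^{d/2})$, and set
$$c_\psi=\Big(\frac1{2\pi}\iint(s+s')^{-d/2}\,\nu(ds)\,\nu(ds')\Big)^{1/2}.$$
For the hard profile, $\nu=\delta_1$ and $c_\psi=2^{-d/4}/\sqrt{2\pi}$.

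**Theorem 2 (sampling error).** Let $\mu$ have a density $p$, and let $2<k<n$.

(a) For a hard or soft profile,
$$\Big|\,\mathbb E\,\mathsf{TV}(Q,p)-\frac{c_\psi}{\sqrt k}\Big|\lesssim\frac1k+\frac kn+\omega\Big(\frac kn\Big). \tag{4}$$

(b) Let the profile be soft. Suppose that $t_K\ge1$ and $t_j-t_{j-1}\le\delta t_j$ for all $j$, and put $U=1+\log(t_K/t_1)$. Then (4) holds for $\bar Q$ after adding to its right side
$$\delta U^2\log^3n+\mathbb P\big\{h_{k/n}(X)^2\notin[16t_1,t_K/4]\big\}+\mathbb E\Big[1\wedge\frac{1+|X|}{\sqrt{t_K}}\Big].$$

The implied constants do not depend on $p$. We record two consequences.

**Corollary 1 (consistency).** Let $\psi$ be hard. If $k\to\infty$ and $k/n\to0$, then for every $\mu$, $\mathbb E\,\mathsf{TV}(Q,\mu)$ converges to the mass of the singular continuous part of $\mu$. For any fixed density, both conditions on $k$ are necessary for consistency.

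The sampler thus preserves true atoms and smooths the rest, without being told which is which. Some restriction on $\mu$ is unavoidable, because no estimator is TV-consistent for all distributions (Devroye and Györfi, 1990).

**Corollary 2.** Run Algorithm 1 of Cai and Li with $\tau=0$, fixed schedule constants $c_0\ge3$ and $c_1\ge5c_0$, and $K\ge n$ steps. Uniformly over $\mathcal H$,
$$\mathbb E\,\mathsf{TV}(\bar Q,p)=\frac{c_\psi}{\sqrt{\log n}}+O\Big(\frac1{\log n}\Big),$$
where the implied constant may also depend on $c_0$ and $c_1$.

A larger threshold gives polynomial rates.

**Theorem 3 (scale-free class).** Let $M\ge M_0(d,\beta,\theta)$.

(a) For a hard or soft profile, $k=n^{2\beta/(2\beta+d)}$ and $n$ large,
$$\sup_{p\in\mathcal S}\mathbb E\,\mathsf{TV}(Q,p)\lesssim n^{-\beta/(2\beta+d)}.$$

(b) Every sampler has worst-case risk $\gtrsim n^{-\beta/(2\beta+d)}$ over $\mathcal S$.

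(c) The unthresholded flow stopped at time $\tau$ has law $\hat p_\tau$, and for every $n$,
$$\sup_{p\in\mathcal S}\ \mathbb E\inf_{\tau>0}\mathsf{TV}(\hat p_\tau,p)\ge\tfrac12 .$$

- *Heavy tails.* For a Student density in $\mathbb R^3$ with any number of degrees of freedom, (a) gives $n^{-2/7}$. With two degrees of freedom, Theorem 4 of Yu and Yu (2026) gives $n^{-8/61}$ up to logarithms. Their class differs from ours, since it allows tails that oscillate more rapidly.
- *Finitely many steps.* For a fixed Student mixture and a soft profile, Theorem 2(b) preserves the rate with $n^{\beta/(2\beta+d)}\log^6n$ steps. It suffices to use a geometric grid on $[n^{-A},n^A]$ with $A$ a large constant.

On $\mathcal H$ the comparison is reversed: no threshold attains the rate that early stopping achieves.

**Theorem 4 (Hölder class).** Let $\psi$ be hard, and let $L$, $\sigma$ and $n$ be large enough. Then
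$$n^{-\beta/(3\beta+d)}\ \lesssim\ \inf_{0<k<n}\ \sup_{p\in\mathcal H}\mathbb E\,\mathsf{TV}(Q,p)\ \lesssim\ n^{-\beta/(3\beta+d)}\log^{d/2}n .$$

The reason is that a Hölder density can oscillate rapidly where it is small, and trajectories stop early in such regions.

## 4 Analysis

### 4.1 Preparation

**Monotonicity of the count.** Direct differentiation gives
$$\nabla\log N_t=\frac{m_t-x}{t},\qquad t|\nabla\log N_t|^2=b_t,\qquad 2t\,\partial_t\log N_t=a_t+b_t,\qquad\nabla^2\log N_t\succeq-\frac It. \tag{5}$$
Hence every absolutely continuous solution of the ODE in (1) satisfies, for almost every $t$,
$$\frac{d}{dt}\log N_t(Y_t)=\frac{a_t+\big(1-\psi(N_t/k)\big)b_t}{2t}\ge0. \tag{6}$$
Since $a_t=d+t\Delta\log\hat p_t$, the fact that $a_t\ge0$ is the Euclidean case of the inequality of Li and Yau (1986).

**The empirical flow.** Consider $\dot x_t=-\frac12\nabla\log N_t(x_t)$. In the variables $\lambda=t^{-1/2}$ and $z=\lambda x$, it reads
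$$\frac{dz}{d\lambda}=\frac{\sum_iX_i\,\varphi_1(z-\lambda X_i)}{\sum_i\varphi_1(z-\lambda X_i)}.$$
This field is smooth and bounded for $\lambda\ge0$. The densities $\frac1n\sum_i\varphi_1(z-\lambda X_i)$ solve its continuity equation.

The map $\Psi_t$ that sends $x_t$ to its seed, the value of $z$ at $\lambda=0$, is therefore a diffeomorphism. It is smooth in $(t,x)$ and satisfies
$$\varphi_1(\Psi_t(x))\det\nabla\Psi_t(x)=\hat p_t(x). \tag{7}$$
Along this flow $\frac d{dt}\log N_t=a_t/2t$, which is positive unless all training points coincide.

**Well-posedness.** For an admissible seed, a solution of (1) has count above $k$ at large $t$. It must follow the empirical trajectory until the count falls to $k$. By (6), the count cannot exceed $k$ at any smaller time. Conversely, an empirical trajectory with count above $k$ at time $t$ has count above $k$ at all larger times, and its seed is admissible. Thus
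$$\text{the density of }Y_t\text{ equals }\hat p_t\text{ on }\{N_t>k\}. \tag{8}$$

For the hard profile, the particle stays fixed once the count reaches $k$. Particles that never stop converge, as we show in Step 1.

For a soft profile, the field is smooth with at most linear growth, so it generates diffeomorphisms. It vanishes identically for small $t$, because the data are almost surely distinct and $\sup_xN_t(x)\to1<k/2$.

### 4.2 Step 1: The exact law (proof of Theorem 1)

**Particles that stop.** If all training points coincide, the count is constant along trajectories. No admissible particle stops, and (3) is zero. Assume from now on that they do not all coincide.

On the open set $\Omega=\{x:n_x<k\}$, the function $t(x)$ is smooth by the implicit function theorem. Define $S(x)=\Psi_{t(x)}(x)$. The count is strictly monotone along empirical trajectories. So the seed $S(x)$ is admissible, and its particle stops exactly at $x$. Every particle that stops arises this way, and $S$ is a bijection from $\Omega$ onto the seeds of these particles.

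Let $w=-\frac12\nabla\log N_t$. Since $\Psi_t$ is constant along trajectories, $\partial_t\Psi_t=-(\nabla\Psi_t)w$. Evaluating at $t=t(x)$,
$$\nabla S=\nabla\Psi_t\,\big(I-w\,\nabla t(x)^\top\big),\qquad\nabla t(x)=-\frac{\nabla\log N_t}{\partial_t\log N_t}.$$
By (5), $w\cdot\nabla t(x)=b_t/(a_t+b_t)$. Therefore
$$\det\nabla S=\frac{a_t}{a_t+b_t}\det\nabla\Psi_t>0 .$$
By (7) and a change of variables, the stopped particles have density
$$\varphi_1(S(x))\det\nabla S(x)=\hat p_{t(x)}(x)\,\frac{a_t}{a_t+b_t}.$$
This is (3), because $N_{t(x)}(x)=k$.

**Particles that never stop.** Choose disjoint open balls $B_y$ centered at the distinct training values. If $N_t(x)>k$, then $x$ lies within $\sqrt{2t\log(n/k)}$ of a training point. Hence $\{N_t>k\}\subset\bigcup_yB_y$ for all small $t$. By continuity, a particle that never stops stays in one ball and converges to its center.

For small $t$, the events $A_t=\{N_t(x_t)>k,\ x_t\in B_y\}$ decrease as $t\downarrow0$. Their intersection is the event that the seed is admissible and the particle converges to $y$ without stopping. Since $x_t\sim\hat p_t$,
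$$\mathbb P(A_t)=\frac1n\sum_i\mathbb P\big(N_t(X_i+\sqrt tZ)>k,\ X_i+\sqrt tZ\in B_y\big)\longrightarrow\frac{n_y}n\,\mathbb P\big(n_ye^{-|Z|^2/2}>k\big).$$
This gives the atoms. Finally, a seed is admissible with probability $F(n/k)$. ∎

For later use, (3) and the monotonicity of $t\mapsto N_t(x)$ give
$$N_t(x)<k\quad\Longrightarrow\quad q(x)\le\frac kn(2\pi t)^{-d/2}. \tag{9}$$

### 4.3 Step 2: The error at one point

By (8), the sampler follows $\hat p_t$ exactly until the count reaches $k$. We only need to study a bounded range of scales around that moment.

**Proposition 1.** Let $2<k<n$, $\varepsilon=k/n$ and $p(x)>0$. Then
$$\Big|\,\mathbb E\Big(1-\frac{q(x)}{p(x)}\Big)_+-\frac{c_\psi}{\sqrt k}\Big|\lesssim\frac1k+\varepsilon+1\wedge D_\varepsilon(x).$$
For the hard profile, $\mu$ may be arbitrary. For a soft profile, the bound also holds for the ODE started from $\hat p_{t_K}$ at time $t_K$ and read at time $t_1$, provided that $h_\varepsilon(x)^2\in[16t_1,t_K/4]$.

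*Proof.* Write $h=h_\varepsilon(x)$ and $D=D_\varepsilon(x)$. The left side is bounded by a constant, so we may assume $D\le c_*^2$ for a small $c_*>0$ depending on $d$ and $\psi$. In particular, $\int e^{-|z|^2/10}\mu_{x,\varepsilon}(dz)\lesssim1$.

**Rescaling.** The points $\tilde X_i=(X_i-x)/h$ have law $\varepsilon(2\pi)^{-d/2}\mu_{x,\varepsilon}$. Set
$$u_s(z)=\frac{\hat p_{h^2s}(x+hz)}{p(x)}=\frac{(2\pi)^{d/2}}k\sum_i\varphi_s(z-\tilde X_i).$$
In these coordinates the count is $ks^{d/2}u_s(z)$. The ODE is $\dot z=-\frac12\psi(s^{d/2}u_s)\nabla\log u_s$.

Let $\mathcal C=[1/16,4]\times\{|z|\le1\}$. On $\mathcal C$, each derivative of $\varphi_s(z-y)$ in $(s,z)$ is $O(e^{-|y|^2/10})$. With $v$ the minimizer in Definition 1, it follows that
$$u_s(z)=1+v\cdot z+r_s(z)+\xi_s(z),\qquad\xi=u-\mathbb Eu,\qquad|v|\le\sqrt D,\qquad\|r\|_{C^2(\mathcal C)}\lesssim D .$$
At every point of $\mathcal C$, each derivative of $\xi$ has variance $\lesssim n\varepsilon/k^2=1/k$. Let $\zeta=\|\xi\|_{C^2(\mathcal C)}$. The Sobolev embedding $H^{d+3}(\mathcal C)\subset C^2(\mathcal C)$ then gives
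$$\mathbb E\zeta^2\lesssim1/k. \tag{10}$$

**Linearization.** Suppose $\zeta\le c_*$, and put $\eta=\zeta+\sqrt D$. Then $\|u-1\|_{C^2(\mathcal C)}\lesssim\eta$, so $3/4\le u\le5/4$ if $c_*$ is small. On the unit ball, the count is thus below $k/2$ at $s=1/16$ and above $k$ at $s=4$. We claim that
$$\frac{q(x)}{p(x)}=\int u_s(0)\,\nu(ds)+O(\eta^2). \tag{11}$$

For the hard profile, $s_*=t(x)/h^2$ lies in $(1/16,4)$ and satisfies $s_*=u_{s_*}(0)^{-2/d}=1+O(\eta)$. Hence $u_{s_*}(0)=u_1(0)+O(\eta^2)$. By (5),
$$b=s_*|\nabla\log u|^2=O(\eta^2),\qquad a+b=d+2s_*\partial_s\log u=d+O(\eta).$$
Formula (3) now gives (11).

For a soft profile, the flow fixes the unit ball at all times $s\le1/16$. Let $z_s$ be the trajectory with $z_{1/16}=0$. Its speed in $\mathcal C$ is $O(\eta)$, so it stays in $\mathcal C$ up to $s=4$ and $|z_s|\lesssim\eta$. By (8) at $s=4$ and Liouville's formula,
$$\log\frac{q(x)}{p(x)}=\log u_4(z_4)-\frac12\int_{1/16}^4\nabla\cdot\big[\psi(s^{d/2}u_s)\nabla\log u_s\big](z_s)\,ds .$$
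The term in which the divergence falls on $\psi$ is $O(\eta^2)$. Along the trajectory, $\psi(s^{d/2}u_s)=\psi(s^{d/2})+O(\eta)$. The heat equation gives
$$\tfrac12\Delta\log u_s(z_s)=\frac{\partial_su_s}{u_s}(z_s)-\tfrac12|\nabla\log u_s(z_s)|^2=\partial_su_s(0)+O(\eta^2).$$
Consequently,
$$\log\frac{q(x)}{p(x)}=u_4(0)-1-\int_{1/16}^4\psi(s^{d/2})\,\partial_su_s(0)\,ds+O(\eta^2).$$
Integration by parts turns the right side into $\int(u_s(0)-1)\,\nu(ds)+O(\eta^2)$. Exponentiating proves (11).

The ODE started from $\hat p_{t_K}$ also satisfies (8) for $t\le t_K$. So this argument covers the variant in the statement as well.

**Taking expectations.** Let $W=\int\xi_s(0)\,\nu(ds)$. On $\{\zeta\le c_*\}$, (11) says that $q(x)/p(x)=1+W+O(\zeta^2+D)$. On $\{\zeta>c_*\}$, both $(1-q(x)/p(x))_+\le1$ and $|W|\le\zeta$ are $O(\zeta^2)$. Since $\mathbb EW=0$, (10) yields
$$\mathbb E\big(1-q(x)/p(x)\big)_+=\tfrac12\mathbb E|W|+O(1/k+D). \tag{12}$$

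The kernel $G=\int\varphi_s\,\nu(ds)$ is even, and $(2\pi)^{d/2}\int G^2=2\pi c_\psi^2$. The variance of $W$ is therefore
$$\sigma_W^2=\frac{(2\pi)^{d/2}}k\int G^2d\mu_{x,\varepsilon}-\frac1n\Big(\int G\,d\mu_{x,\varepsilon}\Big)^2=\frac{2\pi c_\psi^2+O(D+\varepsilon)}k .$$

We now use the mean central limit theorem (Goldstein, 2010). For a sum $W=\sum_iW_i$ of independent centered variables, the Wasserstein-1 distance from $W/\sigma_W$ to $\mathcal N(0,1)$ is at most $\sum_i\mathbb E|W_i|^3/\sigma_W^3$. Here $|W_i|\lesssim1/k$, so $\mathbb E|W|=\sigma_W\sqrt{2/\pi}+O(1/k)$. Substituting into (12) finishes the proof. ∎

### 4.4 Step 3: Discretization

We compare densities along trajectories, as in Li et al. (2024). The comparison rests on the Jacobian inequality of Cai and Li. As in Kim and Milman (2012), such a one-sided bound controls the flow in one direction of time, here from data to noise.

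**Proposition 2.** In the setting of Theorem 2(b), let $f$ be the density at time $t_1$ of the ODE started from $g=\varphi_{1+t_K}$ at time $t_K$. For every dataset, $\mathsf{TV}(\bar Q,f)\lesssim\delta U^2\log^3n$.

*Proof.* Put $\Lambda=\log n$, $V_t=-\frac12\hat s_t$ and $\delta_j=(t_j-t_{j-1})/t_j$, so that $\sum_j\delta_j\le U$. We may assume that $\delta U^2\Lambda^3$ is below a small constant.

**Derivative bounds.** The field vanishes unless $N_t\ge k/2>1$. On that set,
$$\sum_i\pi_ie^{|X_i-x|^2/2t}=n/N_t\le n .$$
So the $l$-th moment of $|X_i-x|/\sqrt t$ under $\pi$ is $O(\Lambda^{l/2})$ for each fixed $l$. This gives $|\partial_t^i\nabla^lN_t|\lesssim(\Lambda/t)^{i+l/2}N_t$. By the chain rule, everywhere,
$$|\partial_t^i\nabla^lV_t|\lesssim(\Lambda/t)^{i+(l+1)/2}\qquad(i\le1,\ l\le2). \tag{13}$$

Also $\nabla\hat s_t$ is symmetric and $\nabla\hat s_t\succeq-I/t$, by (5) and $\psi'\ge0$. The Euler map $T_j=\mathrm{id}-\delta_jt_jV_{t_j}$ thus satisfies
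$$\nabla T_j\succeq(1-\delta_j/2)I\succeq\sqrt{t_{j-1}/t_j}\,I .$$
It is a diffeomorphism whose inverse is $\sqrt{t_j/t_{j-1}}$-Lipschitz.

**Trajectories with the same output.** Fix $x$. Let $x_t$ solve $\dot x_t=V_t(x_t)$ with $x_{t_1}=x$. Let $y_1=x$ and $y_j=T_j^{-1}(y_{j-1})$.

By (13), $|\ddot x_t|\lesssim(\Lambda/t)^{3/2}$, so $|T_j(x_{t_j})-x_{t_{j-1}}|\lesssim\delta_j^2\Lambda^{3/2}\sqrt{t_{j-1}}$. The normalized errors $e_j=|y_j-x_{t_j}|/\sqrt{t_j}$ therefore obey
$$e_j\le e_{j-1}+O(\delta_j^2\Lambda^{3/2}),\qquad\text{and hence}\qquad e_j\lesssim\delta U\Lambda^{3/2}.$$

**Densities.** Writing $\bar q$ for the density of $\bar Q$, we have
$$\log f(x)=\log g(x_{t_K})+\int_{t_1}^{t_K}\nabla\cdot V_t(x_t)\,dt,\qquad\log\bar q(x)=\log g(y_K)-\sum_{j\ge2}\log\det\nabla T_j(y_j).$$
By (13), the contributions of $[t_{j-1},t_j]$ to these two expressions differ by $O(\delta_j^2\Lambda^2+\delta_j\Lambda^{3/2}e_j)$. The Gaussian terms differ by at most $e_K(e_K+|x_{t_K}|/\sqrt{t_K})$. Summing,
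$$|\log\bar q(x)-\log f(x)|\lesssim\delta U^2\Lambda^3\big(1+|x_{t_K}|/\sqrt{t_K}\big).$$
If $x\sim f$, then $x_{t_K}\sim g$. The claim follows from $\mathsf{TV}(\bar Q,f)=\int f(1-\bar q/f)_+\le\int f\,|\log(\bar q/f)|$. ∎

### 4.5 Proof of Theorem 2

Since $\mathsf{TV}(Q,p)=\int(p-q)_+$, part (a) follows by integrating Proposition 1 against $p$.

For (b), first consider the ODE started from $\hat p_{t_K}$ and read at time $t_1$. Apply Proposition 1 where $h_{k/n}(x)^2\in[16t_1,t_K/4]$, and the trivial bound elsewhere. Changing the initial law to $\varphi_{1+t_K}$ costs at most
$$\mathbb E\,\mathsf{TV}(\hat p_{t_K},\varphi_{1+t_K})\le\mathbb E\,\mathsf{TV}\big(\mathcal N(X,t_KI),\varphi_{1+t_K}\big)\lesssim\mathbb E\Big[1\wedge\frac{1+|X|}{\sqrt{t_K}}\Big].$$
Proposition 2 accounts for the discretization. ∎

## 5 Discussion

The density threshold and the stopping time regularize in different ways. A stopping time fixes a length scale, while the threshold fixes a number of neighbors. The first suits the classical Hölder class, and the second suits densities whose scale varies with location.

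Our results have three main limits. The closed form concerns the hard threshold in continuous time, while the discretization bound needs a soft threshold. The error bounds treat the dimension as fixed, and the rates cover $\beta\le2$. Finally, data spread on a lower-dimensional manifold are singular continuous, so by Corollary 1 they require a weaker metric than TV. Theorem 1 applies to such data unchanged and could serve as a starting point.

## Appendix A. Proof of theorems

Throughout, $\varepsilon=k/n$. Theorem 2 is uninformative when $k$ is bounded, so we need one more lemma. It is proved in Appendix B.

**Lemma 3.** Let $\psi$ be hard. For every $k_0$ there are $c>0$ and $n_0$, depending only on $k_0$ and $d$, such that $\mathbb E\,\mathsf{TV}(Q,p)\ge c(1-\omega(\varepsilon))$ for every density $p$, all $0<k\le k_0$ and all $n\ge n_0$.

### A.1 Proof of Corollary 1

Let $\mu_{\rm sc}$ be the singular continuous part of $\mu$. By Theorem 1, $Q$ has no such part, so
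$$\mathsf{TV}(Q,\mu)=\int(p-q)_++\sum_y\big(\mu\{y\}-Q\{y\}\big)_++\mu_{\rm sc}(\mathbb R^d).$$
The first term tends to zero in expectation by Proposition 1 and Lemma 2(a).

For each atom $y$ of $\mu$, almost surely $n_y/n\to\mu\{y\}$ and $n_y/k\to\infty$. Hence $Q\{y\}\to\mu\{y\}$. By dominated convergence, the second term also tends to zero in expectation.

For necessity, suppose first that $k/n\ge\varepsilon_0>0$ along a subsequence. Then $Q\{\dagger\}\ge1-F(1/\varepsilon_0)>0$. If instead $k$ is bounded along a subsequence, Lemmas 3 and 2(a) rule out consistency. ∎

### A.2 Proof of Corollary 2

By Lemma 1 of Cai and Li, their schedule satisfies $(1-\alpha_j)/(1-\bar\alpha_j)\le c_1\log K/K$ for $j\ge2$, and $\bar\alpha_K\le K^{-c_1/4}$. By definition, $1-\bar\alpha_1=K^{-c_0}$. For large $n$ we therefore have
$$\delta=\frac{c_1\log K}{K},\qquad U\le1+2K\delta\lesssim\log K,\qquad t_1\le2n^{-3},\qquad t_K\ge n^3 .$$

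Densities in $\mathcal H$ are uniformly bounded, so $h_\varepsilon^2\gtrsim n^{-2}$, which exceeds $16t_1$. The event $h_\varepsilon(X)^2>t_K/4$ forces $p(X)\lesssim n^{-3/2}$. By the subgaussian tail, it has probability $O(1/n)$.

The three extra terms in Theorem 2(b) are thus polynomially small in $n$. So are $\varepsilon$ and $\omega(\varepsilon)$, by Lemma 2(c). The remaining error term is $1/k=1/\log n$. ∎

### A.3 Proof of Theorem 3

(a) Theorem 2 and Lemma 2(b) bound the risk by $O(k^{-1/2}+\varepsilon^{\beta/d})$. Both terms equal $n^{-\beta/(2\beta+d)}$.

(b) Let $g$ be the spherical Cauchy density. Let $B\ne0$ be smooth, supported in $(0,1)^d$, with integral zero. For an integer $1/\lambda$ and signs $\iota_j$, put
$$p_\iota(x)=g(x)+c\lambda^\beta\sum_{j\in\{0,\dots,1/\lambda-1\}^d}\iota_j\,B(x/\lambda-j).$$
For small $c$, these densities are uniformly $\beta$-Hölder and bounded below on each fixed ball. They equal $g$ outside the unit cube. They therefore satisfy Assumption 2 with $\ell(x)=c'(1+|x|)$ and a common $M$.

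Flipping one sign changes the density on one cell. The $L^1$ change has order $\lambda^{\beta+d}$, and the Kullback–Leibler divergence is $O(\lambda^{2\beta+d})$. Take $\lambda\asymp n^{-1/(2\beta+d)}$, so that neighboring $n$-sample laws have bounded divergence.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of the signs then has worst-case expected Hamming error $\gtrsim\lambda^{-d}$. Given a sampler, estimate each sign by the choice closer in TV to its output law on that cell. Each wrong sign costs $\gtrsim\lambda^{\beta+d}$, so the risk is $\gtrsim\lambda^\beta$.

(c) The first assertion is (7). Let $p=\frac12g+\frac12\rho^{-d}g(\cdot/\rho)$, which lies in $\mathcal S$ for all $\rho>0$ by Lemma 1. Fix $n$ and let $\rho\to0$.

If $\tau\ge\rho$, the ball of radius $\rho^{3/4}$ around the origin has $\hat p_\tau$-mass $O(\rho^{d/4})$. Its $p$-mass is at least $\frac12-o(1)$.

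If $\tau<\rho$, the union of the balls of radius $\rho^{1/4}$ around the data has $\hat p_\tau$-mass $1-o(1)$. Its $p$-mass is at most $\frac12+O(n\rho^{d/4})$.

Both estimates are uniform in the data and in $\tau$. ∎

### A.4 Proof of Theorem 4

Let $k_*=n^{2\beta/(3\beta+d)}$. At $k=k_*$ we have $k^{-1/2}=\varepsilon^{\beta/(\beta+d)}=n^{-\beta/(3\beta+d)}$. The upper bound follows from Theorem 2 and Lemma 2(c).

For the lower bound, fix a smooth, compactly supported density $g$ whose support is at distance at least one from $[0,1]^d$.

**Small thresholds.** For the target $g$, Theorem 2 and Lemma 2(c) give risk at least
$$c_\psi k^{-1/2}-O\big(k^{-1}+\varepsilon^{\beta/(\beta+d)}\big).$$
If $k_0$ is a large constant and $c'$ a small one, this is at least $c_\psi/(2\sqrt k)\gtrsim k_*^{-1/2}$ for $k_0\le k\le c'k_*$. For $k\le k_0$, Lemma 3 bounds the risk below by a constant.

**Large thresholds.** It remains to find, for $k\ge c'k_*$, a target with risk $\gtrsim\varepsilon^{\beta/(\beta+d)}$. If $\varepsilon$ exceeds a fixed constant, the mass at $\dagger$ suffices. So assume that $\varepsilon$ is small.

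Define $\lambda$ and $t=4\lambda^2$ by $\varepsilon(2\pi t)^{-d/2}=\frac32\lambda^\beta$. Then $\lambda^\beta\asymp\varepsilon^{\beta/(\beta+d)}$. Fix a smooth, compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]^d$. Let
$$p(x)=(1-\alpha)g(x)+\lambda^\beta\chi(x)\big(1+\cos(x_1/\lambda)\big),$$
where $\alpha=O(\lambda^\beta)$ normalizes the mass. This density belongs to $\mathcal H$ when $L$ and $\sigma$ are large enough.

For $x\in[0,1]^d$ and small $\varepsilon$,
$$(p*\varphi_t)(x)\le\sup_{|y|\ge1}\varphi_t(y)+\lambda^\beta(1+e^{-2})\le\tfrac54\lambda^\beta .$$
Hence $\mathbb EN_t(x)\le5k/6$. By Markov's inequality and (9), $q(x)\le\frac32\lambda^\beta$ with probability at least $1/6$.

On the part of the cube where $\cos(x_1/\lambda)\ge3/4$, we have $p\ge\frac74\lambda^\beta$. This set has volume bounded below, so $\mathbb E\int(p-q)_+\gtrsim\lambda^\beta$. ∎

## Appendix B. Proof of lemmas

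### B.1 Proof of Lemma 1

For the standard Gaussian, Taylor's theorem shows that $\ell(x)=c/(1+|x|)$ is a valid radius with $v_x=\nabla\log p(x)$. Also $\int p^{1-\theta}\ell^{-d\theta}<\infty$. Invariance gives all spherical Gaussians.

The Student density $g\propto(1+|x|^2)^{-(d+\kappa)/2}$ satisfies
$$\|\nabla^ig(y)\|\le Cg(x)(1+|x|)^{-i}\qquad\text{for } i=1,2\text{ and }|y-x|\le(1+|x|)/2 .$$
So $\ell(x)=c(1+|x|)$ is valid for $g$.

Now let $p=\sum_{j\le J}w_jg_j$, where $g_j(x)=\rho_j^{-d}g((x-y_j)/\rho_j)$. Average the components' inequalities with weights $w_jg_j(x)/p(x)$. This shows that $\ell(x)=c\min_j(\rho_j+|x-y_j|)$ is valid for $p$. By subadditivity and scaling,
$$\int p^{1-\theta}\ell^{-d\theta}\le C\sum_{i,j}\int g_i(x)^{1-\theta}|x-y_j|^{-d\theta}dx\le CJ^2\sup_y\int g(x)^{1-\theta}|x-y|^{-d\theta}dx .$$
By the Hardy–Littlewood rearrangement inequality, the supremum is attained at $y=0$. It is finite because $d\theta<d$ and $(d+\kappa)(1-\theta)+d\theta>d$. ∎

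### B.2 Proof of Lemma 2

(a) Let $E_x(r)=r^{-d}\,|\mu-p(x)\,\mathrm{Leb}|(B(x,r))$. By the differentiation theorem for measures, for almost every $x$ this tends to zero as $r\to0$. It is then bounded in $r$. Taking $v=0$ in Definition 1 and integrating over level sets of the weight,
$$D_\varepsilon(x)\le\frac1{5p(x)}\int_0^\infty E_x(h_\varepsilon(x)s)\,s^{d+1}e^{-s^2/10}\,ds\longrightarrow0 .$$
Dominated convergence gives $\omega(\varepsilon)\to0$.

(b) Put $\mathfrak m=p\ell^d$ and $R=\sqrt{40\log(e/\varepsilon)}$. Note that $(h/\ell)^d\le\varepsilon/\mathfrak m$.

Suppose that $\ell(x)\ge Rh$, and take $v=hv_x$. The term $|v|^2$ and the integral over $|z|\le R$ are both $O((h/\ell)^\beta)$. The measure $\mu_{x,\varepsilon}$ has total mass $(2\pi)^{d/2}/\varepsilon$, so the integral over $|z|>R$ is $O(\varepsilon)$.

If instead $\ell(x)<Rh$, then $\mathfrak m(x)<\varepsilon R^d$. The inequalities of Jensen and Markov now give
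$$\omega(\varepsilon)\lesssim\varepsilon^{\beta/d}M^{\beta/(d\theta)}+\varepsilon+M(\varepsilon R^d)^\theta\lesssim\varepsilon^{\beta/d}.$$

(c) If $\beta\le1$, the choice $v=0$ gives $D_\varepsilon\lesssim h^\beta/p$.

If $1<\beta\le2$, nonnegativity and Taylor's theorem give $0\le p(x)-r|\nabla p(x)|+O(r^\beta)$ for all $r>0$. Taking $r=p(x)^{1/\beta}$ yields $|\nabla p|\lesssim p^{1-1/\beta}$. With $v=h\nabla p/p$, we obtain $D_\varepsilon\lesssim h^\beta/p+(h^\beta/p)^{2/\beta}$.

In both cases,
$$p\,(1\wedge D_\varepsilon)\lesssim p\wedge h^\beta\le p\wedge(\varepsilon/p)^{\beta/d}\le\varepsilon^{\beta/(\beta+d)}.$$
Integrate over a ball of radius $O(\sqrt{\log(e/\varepsilon)})$ whose complement has mass at most $\varepsilon$. If the support lies in a fixed ball, integrate over that ball instead. ∎

### B.3 Proof of Lemma 3

Fix $x$ with $D_\varepsilon(x)\le1$, and use the rescaled points $\tilde X_i$ of Section 4.3. Then $n\,\mathbb Ee^{-|\tilde X_1|^2/10}\le Ck$. For a large constant $R$, it follows that
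$$n\,\mathbb P(|\tilde X_1|\le R)\le Ck_0e^{R^2/10},\qquad n\,\mathbb E\big[e^{-|\tilde X_1|^2/8}\mathbf 1_{|\tilde X_1|>R}\big]\le Cke^{-R^2/40}\le\frac k4 .$$
For $n\ge n_0$ we also have $\mathbb P(|\tilde X_1|\le R)\le1/2$.

The event that all $|\tilde X_i|$ exceed $R$ then has probability at least $\exp(-2Ck_0e^{R^2/10})$. Conditionally on it, $N_{4h^2}(x)=\sum_ie^{-|\tilde X_i|^2/8}$ has mean at most $k/2$. So it is below $k$ with conditional probability at least $1/2$, and in that case (9) gives $q(x)\le2^{-d}p(x)$.

Thus $\mathbb E(p(x)-q(x))_+\ge c\,p(x)$. Integrating over $\{D_\varepsilon\le1\}$, which has $p$-mass at least $1-\omega(\varepsilon)$, completes the proof. ∎
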